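\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tf}{\tau_{fac}}
\newcommand{\tr}{\tau_{rec}}
\newcommand{\Err}{\mathrm{Err}}
\begin{document}

\title{Optimal spike trains for coincidence detection\\ with identical facilitating synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synaptic facilitation can create an optimal input frequency, at which coincident spikes are detected over the widest range of firing thresholds. We ask whether an irregular or bursting signal can do better. We consider identical deterministic Tsodyks--Markram synapses with brief currents and a constant subthreshold background, and we allow arbitrary spike trains. We prove that: 1) the steady-state formula for periodic stimulation is exact at each spike of any train, once the period is replaced by two effective intervals; 2) no train sustains error-free detection above the peak of the periodic response; and 3) when this peak exceeds the resting response, the smallest possible fraction of errors just above it grows as the square root of the excess threshold, with an explicit constant, except on one curve of synaptic parameters. On that curve the error is of inverse logarithmic order, and the response amplitude at the optimal frequency is insensitive to jitter at first order. Finally, we give an example with two types of synapses in which a train of doublets outperforms every frequency.
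\end{abstract}

\section{Introduction}

The response of a cortical synapse depends on the timing of the preceding spikes. Depression lowers it by using up transmitter, and facilitation raises it by increasing the fraction that is released (Tsodyks and Markram, 1997; Tsodyks et al., 1998). Under periodic stimulation the two mechanisms can produce a maximum of the response at a finite frequency (Markram et al., 1998). Mej\'{\i}as and Torres (2006), extending the study of depressing synapses by Pantic et al.\ (2003), showed what this means for coincidence detection (CD). There is an optimal frequency at which a signal shared by many afferents is detected by neurons with the widest range of thresholds. Their CD maps are computed from the periodic steady state, which they also use as an approximation for Poisson trains.

A frequency, however, does not specify a signal. Is the optimal frequency still optimal when it has to compete with \emph{all} spike trains? There are reasons to doubt it. Natschl\"ager and Maass (2001) computed numerically the finite trains best fitted to a given synapse, for instance those with the largest summed response, and often found bursts. Mayr et al.\ (2009) showed that modulated trains can give a larger mean response than regular ones. Reliable detection depends on a different quantity, since every event must reach the threshold. To our knowledge neither this max--min problem, nor the smallest error attainable at a given threshold, has been solved for facilitating synapses.

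In this work we show that no train beats the optimal frequency for error-free detection (Theorem~\ref{t1}). We then find how fast errors must appear at slightly higher thresholds (Theorem~\ref{t2}). Both results come from an exact identity for the response to arbitrary trains. The general devices that we apply to it are known. Removing a telescoping term from a time average is standard in ergodic optimization (Jenkinson, 2019). Wang et al.\ (2011) bounded spike counts in a different input-design problem through the smallest loss per spike. The square root arises from the passage through a narrow channel, as in type~I intermittency (Pomeau and Manneville, 1980).

\section{The model}

We consider $M$ identical synapses that receive coincident spikes, called \emph{events}, at times $t_1<t_2<\cdots$. The intervals $T_n=t_n-t_{n-1}$ are arbitrary positive numbers. A train has \emph{rate} $f$ if $n/t_n\to f$, and we reserve the word \emph{periodic} for trains with constant intervals. The parameters are $U=U_{SE}\in(0,1)$ and $\tf,\tr>0$, and we write
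\[
q=1-U,\qquad \kappa=\tr/\tf,\qquad L=(\tf+\tr)\ln(1/U).
\]
Let $d_n$ be the fraction of transmitter that is unavailable just before event $n$, and let $p_n$ be the fraction of the available transmitter that this event releases. The response amplitude and the depletion just after the event are
\[
A_n=p_n(1-d_n),\qquad D_n=d_n+A_n=1-(1-p_n)(1-d_n).
\]
In the limit of a short inactivation time $\tau_{in}$, the model used by Mej\'{\i}as and Torres (2006) becomes
\begin{equation}
p_n=U+q\,p_{n-1}e^{-T_n/\tf},\qquad d_n=D_{n-1}e^{-T_n/\tr}.
\label{model}
\end{equation}
We start from rest, with $p_1=U$ and $d_1=0$. Then $U\le p_n\le D_n<1$, and for $n\ge2$ the state $(p_n,d_n)$ lies in $(U,1)\times(0,1)$. The differences between two solutions driven by the same intervals obey
\begin{equation}
|\Delta p_n|\le q|\Delta p_{n-1}|,\qquad |\Delta d_n|\le q|\Delta d_{n-1}|+|\Delta p_{n-1}|,
\label{forget}
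\end{equation}
so the initial state is forgotten exponentially fast, uniformly over trains.

For a periodic train of frequency $f$, the amplitudes converge to
\begin{equation}
A_\infty(f)=\frac1{R(1/f,1/f)},\qquad R(a,b)=\psi(a)+\chi(b),
\label{periodic}
\end{equation}
where
\[
\psi(a)=\frac{1-qe^{-a/\tf}}{U},\qquad \chi(b)=\frac1{e^{b/\tr}-1}.
\]
This is the quantity $I_{peak}/A_{SE}$ of Mej\'{\i}as and Torres. We put
\[
\theta_*=\sup_{f>0}A_\infty(f),
\]
and letting $f\to0$ shows that $\theta_*\ge U$.

As in their analytical treatment, the uncorrelated afferents supply a constant depolarization $V_{noise}$. We take $0\le V_{noise}<V_{th}$, so that failures are the only errors. An event adds a depolarization $JA_n$, with $J$ constant. We call it a \emph{hit} if
\begin{equation}
A_n\ge\theta,\qquad \theta=(V_{th}-V_{noise})/J,
\label{hit}
\end{equation}
and a \emph{failure} otherwise. Thus $J\liminf A_n$ is the width of the range of thresholds above $V_{noise}$ for which the train is eventually detected without any failure. The error of a train, and the minimal error, are
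\[
\Err=\limsup_{n\to\infty}\frac{\#\{k\le n:A_k<\theta\}}{n},\qquad
E(\theta)=\inf_{\text{all trains}}\Err .
\]
We discuss a finite $\tau_{in}$ at the end of Section~3, and summation in the membrane at the end of Section~4.

\section{Error-free detection of arbitrary signals}

We first show that (\ref{periodic}) has an exact counterpart for every train. For $n\ge2$ we define the \emph{effective intervals} of facilitation and depression,
\begin{equation}
a_n=T_n+\tf\ln\frac{p_n}{p_{n-1}},\qquad
b_n=T_n+\tr\ln\frac{D_n}{D_{n-1}}.
\label{eff}
\end{equation}

\begin{lemma}\label{l1}
For every train, $a_n$ and $b_n$ are positive and
\begin{equation}
A_n=\frac1{R(a_n,b_n)}.
\label{identity}
\end{equation}
Over any block of consecutive events, the sums of $a_n$, of $b_n$ and of $T_n$ differ from one another by at most $L$.
\end{lemma}

\begin{proof}
By (\ref{model}),
\begin{equation}
e^{-a_n/\tf}=\frac{p_n-U}{qp_n},\qquad e^{-b_n/\tr}=\frac{d_n}{D_n},
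\label{coords}
\end{equation}
and both ratios lie in $(0,1)$. Hence $\psi(a_n)=1/p_n=(1-d_n)/A_n$ and $\chi(b_n)=d_n/A_n$. Adding these gives (\ref{identity}). The logarithms in (\ref{eff}) telescope, and $p_n,D_n\in[U,1]$.
\end{proof}

An event is therefore a hit exactly when $(a_n,b_n)$ lies in
\[
\mathcal C_\theta=\{(a,b):a\ge0,\ b>0,\ R(a,b)\le1/\theta\}.
\]
The function $R$ is not convex, because $\psi$ is concave. The set $\mathcal C_\theta$ is nevertheless convex for $\theta>U$. These are precisely the thresholds that cannot be reached without facilitation.

\begin{lemma}\label{l2}
Let $U<\theta<1$, and define $a_\theta$ by $\psi(a_\theta)=1/\theta$. Then
\[
\mathcal C_\theta=\{0\le a<a_\theta,\ b\ge F_\theta(a)\},
\]
where $F_\theta,F_\theta',F_\theta''>0$ and $F_\theta(a)\to\infty$ as $a\to a_\theta$. In particular, $\mathcal C_\theta$ is closed and convex.
\end{lemma}

\begin{proof}
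Put $\omega=1/U-1/\theta>0$ and $y=(U/q)e^{a/\tf}$. The inequality $R\le1/\theta$ reads $\chi(b)\le1/y-\omega$. It requires $\omega y<1$, that is, $a<a_\theta$, and it gives
\[
F_\theta(a)=\tr\ln\Bigl(1+\frac1{1/y-\omega}\Bigr),\qquad
F_\theta'(a)=\frac{\kappa}{(1-\omega y)(1+1/y-\omega)}.
\]
Both factors in the last denominator are positive and have negative derivatives with respect to $a$.
\end{proof}

\begin{theorem}\label{t1}
The following statements hold for the model (\ref{model}), for all values of its parameters.
\begin{enumerate}
\item[(i)] Every train has $\liminf A_n\le\theta_*$. Moreover, for each $\theta>\theta_*$ the number of consecutive hits is bounded uniformly over trains, so $E(\theta)>0$.
\item[(ii)] Every train of rate $f\in(0,\infty)$ has
\begin{equation}
\liminf_{n\to\infty}A_n\le\max\{U,A_\infty(f)\}.
\label{bound}
\end{equation}
\item[(iii)] If $A_\infty(f)>U$, the periodic train attains (\ref{bound}). Every train of rate $f$ that attains it satisfies $n^{-1}\sum_{k=2}^n(T_k-1/f)^2\to0$.
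\end{enumerate}
\end{theorem}

\begin{proof}
(i) We may assume $\theta_*<\theta<1$. Then $\mathcal C_\theta$ does not meet the diagonal, so $\gamma_\theta=\min_a[F_\theta(a)-a]$ is positive. Each hit has $b_n-a_n\ge\gamma_\theta$. By Lemma~\ref{l1}, a run of hits has length at most $L/\gamma_\theta$.

(ii) Suppose that $\ell=\liminf A_n>U$, and take $\theta\in(U,\ell)$. The points $(a_n,b_n)$ eventually lie in $\mathcal C_\theta$, and their averages tend to $(1/f,1/f)$ by Lemma~\ref{l1}. By Lemma~\ref{l2} this limit lies in $\mathcal C_\theta$, so $A_\infty(f)\ge\theta$. Now let $\theta\uparrow\ell$.

(iii) The periodic train attains the bound by (\ref{periodic}). Consider any train of rate $f$ with $\ell=A_\infty(f)>U$. Eventually $a_n<a_\theta$, with $\theta$ as in (ii), so $a_n$, $b_n$ and $T_n$ are bounded. Every weak limit of the empirical distributions of $(a_n,b_n)$ is supported in $\mathcal C_\ell$. Its mean $(1/f,1/f)$ lies on the graph of the strictly convex function $F_\ell$, so it is a point mass. Hence $a_n\to1/f$ outside a set of indices of density zero. Since $p_n=1/\psi(a_n)$, equation (\ref{eff}) gives the same for the bounded sequence $T_n$.
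\end{proof}

Thus, for $\theta>U$, the boundary computed from periodic trains also bounds error-free detection for all trains of the same rate.

The term $U$ in (\ref{bound}) cannot be removed in general. Suppose that $\kappa>1$ and $q(1+q)>1$, and let $f\to0$. With $z=e^{-1/(f\tr)}$ we have $A_\infty(f)=U-U^2z+o(z)$. Now repeat a doublet with a small fixed inner interval at period $2/f$. Its first response is at least $U-O(z^2)$, and its second is close to $Uq(1+q)>U$. Both exceed $A_\infty(f)$.

By (\ref{periodic}), the peak $\theta_*$ exceeds $U$ exactly when $U/q<z^{\kappa-1}(1-z)$ for some $z\in(0,1)$. Equivalently,
\begin{equation}
\kappa<1,\qquad\text{or}\qquad \kappa\ge1\ \text{ and }\ \frac Uq<\frac{(\kappa-1)^{\kappa-1}}{\kappa^\kappa},
\label{exists}
\end{equation}
with $0^0=1$. In this case the supremum is attained, since $A_\infty\to0$ as $f\to\infty$. We have $F_{\theta_*}(a)\ge a$, with equality exactly at the maximizing periods. By strict convexity there is a single optimal frequency $f_*=1/T_*$.

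If occasional failures are tolerated, long pauses can lower the rate at no cost in the error fraction. Raising the rate, by contrast, has a cost.

\begin{proposition}
Let $U<\theta<\theta_*$, let $T_-<T_+$ be the two solutions of $F_\theta(T)=T$, and put $\lambda=F_\theta'(T_-)\in(0,1)$. If $1/f>T_-$, some train of rate $f$ has $\Err=0$. If $1/f<T_-$, every train of rate $f$ has
\[
\Err\ge\frac{T_--1/f}{T_-+L/(1-\lambda)}.
\]
\end{proposition}

\begin{proof}
In the first case choose $T\in(T_-,T_+)$ with $T<1/f$. Let the $k$th block of the train consist of $k$ events at period $T$, followed by a pause that brings its duration to $k/f$. Since $A_\infty(1/T)>\theta$, (\ref{forget}) shows that each block contains a bounded number of failures.

In the second case, convexity gives $b_n-\lambda a_n\ge(1-\lambda)T_-$ at every hit. Summing (\ref{eff}) over a run of $K$ hits gives $\sum T_n\ge KT_--L/(1-\lambda)$. Suppose that $j$ of the first $n$ events fail. The first event fails, so there are at most $j$ runs, and $t_n-t_1\ge(n-j)T_--jL/(1-\lambda)$. Divide by $n$ and let $n\to\infty$.
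\end{proof}

Parts (i) and (ii) of Theorem~\ref{t1} remain true, with the same $A_\infty$ and $\theta_*$, in the three-state model with $0<\tau_{in}<\tr$. There only the inactive part of the unavailable transmitter recovers, so $d_n\ge D_{n-1}e^{-T_n/\tr}$. With the definitions (\ref{eff}), this gives $A_n\le1/R(a_n,b_n)$. Hits therefore still lie in $\mathcal C_\theta$, and the two proofs are unchanged.

The bound $A_\infty(f)$ is also nearly attained in that model. Of a quantity released a time $t$ ago, at most a fraction $e^{-t/\tr}/(1-\tau_{in}/\tr)$ is still unavailable. Since $1/A=1/p+d/A$, the steady periodic amplitude is at least $(1-\tau_{in}/\tr)A_\infty(f)$. For $\tau_{in}=3$~ms and $\tr=800$~ms the gap is below $0.4\%$.

\section{Detection above the optimal threshold}

Above $\theta_*$ every periodic train eventually fails at all its events, so the error of the best periodic train jumps from $0$ to $1$. We now show that over all trains the transition is continuous. Assume (\ref{exists}), and define
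\[
r=qe^{-T_*/\tf},\qquad s=e^{-T_*/\tr},
\]
\[
\Lambda=\frac1{1-s}-\frac1{1-r},\qquad Q=\frac{1-s^2}{s}-\frac Ur .
\]
The numbers $r$ and $s$ are the factors that multiply $p_{n-1}$ and $D_{n-1}$ in (\ref{model}) at the optimal frequency. We call the synapse \emph{balanced} if $r=s$. In the appendix we show that $Q>0$ and prove the following result.

\begin{theorem}\label{t2}
Consider the model (\ref{model}), (\ref{hit}) with $\theta_*>U$. Let $\theta\downarrow\theta_*$, and put $\varepsilon=1/\theta_*-1/\theta$.
\begin{enumerate}
\item[(i)] If the synapse is not balanced, then
\begin{equation}
E(\theta)=\frac{1+o(1)}{\pi|\Lambda|}\sqrt{\frac{Q\,\varepsilon}{2}} .
\label{law}
\end{equation}
\item[(ii)] If it is balanced, there are constants $c,C>0$ such that, for small $\varepsilon$,
\[
\frac{c}{\ln(1/\varepsilon)}\le E(\theta)\le\frac{C}{\ln(1/\varepsilon)} .
\]
\end{enumerate}
\end{theorem}

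The mechanism is as follows. By (\ref{eff}), the bounded quantity
\[
H_n=\tf\ln p_n-\tr\ln D_n
\]
obeys
\begin{equation}
H_n=H_{n-1}-(b_n-a_n).
\label{budget}
\end{equation}
It measures the reserve of facilitation relative to depression. Above $\theta_*$ every hit spends some of this reserve, and only a failure can restore it. The trains that achieve (\ref{law}) keep all their intervals close to $T_*$. They spend the reserve as slowly as possible and then sacrifice a single event to renew it.

As an example, take $U=0.05$, $\tf=530$~ms and $\tr=800$~ms, as in the maps of Mej\'{\i}as and Torres. Equation (\ref{periodic}) gives $f_*\approx5.7$~Hz and $\theta_*\approx0.096$, and then $\Lambda\approx1.92$ and $Q\approx0.37$. The leading term of (\ref{law}) is about $0.23\sqrt{1-\theta_*/\theta}$.

Once a fixed fraction of errors is accepted, bursts can go far beyond $\theta_*$. In a burst that starts from rest and has vanishing intervals, the $k$th amplitude is $(1-q^k)q^{k(k-1)/2}$. In the example, widely separated bursts of six events reach $\theta=0.12$ with error $1/3$. Their mean amplitude, about $0.11$, also exceeds $\theta_*$.

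Over all parameters this advantage is unbounded. The $k$th amplitude is asymptotic to $kU$ as $U\to0$, while $\theta_*=U$ once $\kappa$ is large enough to violate (\ref{exists}). Hence, for any $G>1$ and any $n$, there is a synapse with $E(G\theta_*)\le G/n$. The requirement that \emph{every} event be detected is thus essential in Theorem~\ref{t1}.

Summation in the membrane does not evade these limits for a pulse-driven integrate-and-fire neuron. Let $V$ relax to $V_{noise}$, jump by $JA_n$ at each event, and be reset to $0$ and held there for a time $\tau_{ref}$ after each output spike. After a spike, $V\le V_{noise}$ until the next event. So if two consecutive events both fire the neuron, the second is a hit in the sense of (\ref{hit}).

It follows that a train which eventually fires the neuron at every event has $\liminf A_n\ge\theta$, and Theorem~\ref{t1} applies to it. The lower bounds in Theorem~\ref{t2} also persist, because they come from run lengths, which increase by at most one. Conversely, if $V_{noise}=0$, every hit with $T_n>\tau_{ref}$ fires the neuron. So (\ref{law}) holds for this neuron when $V_{noise}=0$ and $T_*>\tau_{ref}$.

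\section{Effect of jitter}

Jitter spreads the arrival times within an event, and Mej\'{\i}as and Torres analysed this effect at a fixed synaptic amplitude. It also changes the intervals seen by each synapse, and hence the amplitude itself. This second effect gives the balance condition a direct meaning.

\begin{proposition}
Let $\theta_*>U$, and consider trains with $|t_n-nT_*|\le\sigma$, where $\sigma\to0$. For a balanced synapse, $\limsup|A_n-\theta_*|=O(\sigma^2)$ uniformly over these trains. For any other synapse there is $c>0$ such that, for each small $\sigma$, one of these trains has $\liminf A_n\le\theta_*-c\sigma$.
\end{proposition}

\begin{proof}
Let $(p_*,d_*)$ be the steady state at $f_*$. Stationarity of (\ref{periodic}) means that $\psi'(T_*)=-\chi'(T_*)$. We denote this common value by
\begin{equation}
m=\frac{r}{U\tf}=\frac{s}{\tr(1-s)^2}.
\label{m}
\end{equation}
Let $\delta$ denote deviations from the steady state. By (\ref{forget}), with an added forcing of order $\sigma$, they are eventually $O(\sigma)$. We use $U=p_*(1-r)$ and $d_*=\theta_*s/(1-s)$. Up to terms $O(\sigma^2)$,
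\begin{align*}
\delta p_n&=r\,\delta p_{n-1}-mp_*^2(1-r)\,\delta T_n,\\
\delta d_n&=s(\delta d_{n-1}+\delta A_{n-1})-m\theta_*(1-s)\,\delta T_n,\\
\delta A_n&=(1-d_*)\,\delta p_n-p_*\,\delta d_n .
\end{align*}
Eliminating $\delta d$ gives
\[
\delta A_n=s(1-p_*)\,\delta A_{n-1}+(r-s)\bigl[(1-d_*)\,\delta p_{n-1}+mp_*\theta_*\,\delta T_n\bigr]+O(\sigma^2).
\]
If $r=s$, this is a contraction with forcing $O(\sigma^2)$. If $r\ne s$, displace increasingly distant single events by $\sigma$, with the sign for which $(r-s)\delta T_n<0$. In the limit each of them loses $|r-s|mp_*\theta_*\sigma+O(\sigma^2)$.
\end{proof}

Balanced synapses form a curve in the $(U,\kappa)$ plane. The condition $r=s$ and equation (\ref{m}) give
\begin{equation}
U=\kappa(1-s)^2=1-s^{1-\kappa}.
\label{curve}
\end{equation}
For each $s\in(0,1)$ the second equality has exactly one positive solution $\kappa$, because its left side increases and its right side decreases with $\kappa$. This solution lies in $(0,1)$.

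Conversely, a solution of (\ref{curve}) makes $T=-\tr\ln s$ a stationary point of $R(T,T)$. Its amplitude exceeds $U$, because $U<1-s$. The corresponding $F_\theta$ is then tangent to the diagonal, so $T=T_*$ by Lemma~\ref{l2}. For $U=0.05$ and $\tr=800$~ms, balance occurs at $\tf\approx980$~ms.

\section{Detection with two types of synapses}

So far all the afferents that carry the signal have had the same parameters. This assumption cannot be dropped.

\begin{proposition}
There are two types of synapses obeying (\ref{model}), and a train of doublets, such that
\[
\liminf_{n\to\infty}\bigl(A_n^{(1)}+8A_n^{(2)}\bigr)>\sup_{f>0}\bigl(A^{(1)}_\infty(f)+8A^{(2)}_\infty(f)\bigr).
\]
\end{proposition}

\begin{proof}
For type 1 take $U=1/2$ and $\tf=2\tr$. With $z=e^{-1/(f\tf)}$, the inequality $z^4\ge z^2/4-1/64$ gives
\[
\frac1{A^{(1)}_\infty(f)}=2-z+\frac{z^2}{1-z^2}\ge2-z+\frac54z^2-\frac1{64}\ge2-\frac15-\frac1{64}.
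\]
For type 2 take $U=1/4$, $\tf=w$ and $\tr=4w$. Condition (\ref{exists}) fails, so $A^{(2)}_\infty\le1/4$. The supremum in the statement is therefore below $2.561$.

Now alternate the interval $w^2$ with the interval $\tf^{(1)}\ln3$, and let $w\to0$ in the steady state. The two amplitudes of type 2 tend to $1/4$ and $21/64$. At the first event of a doublet, type 1 has $p\to7/11$ and $d\le1/9$. The two summed responses are thus, in the limit, at least $56/99+2>2.565$ and $21/8$.
\end{proof}

\section{Discussion}

For identical synapses, the optimal frequency found by Mej\'{\i}as and Torres (2006) is optimal among all spike trains. No temporal pattern is detected without failures over a wider range of thresholds. The reason is that timing can redistribute the two effective intervals among the events but cannot change their common mean. Bursts can raise the average response, but some of their events must then pay for it. Theorem~\ref{t2} gives this cost just above the optimal threshold. Two types of synapses escape the limit because each can cover the weak events of the other.

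Our analysis concerns deterministic release and a background without fluctuations. We have not determined $E(\theta)$ far above $\theta_*$, the constant in the balanced case, or the best train at rates where $A_\infty(f)<U$. It would also be interesting to know how much a realistic spread of synaptic parameters can gain over periodic signals.

\section*{Appendix: Derivation of the minimal error}

Here we prove Theorem~\ref{t2}. The letters $c$ and $C$ denote positive constants that depend only on the synapse. If no run of hits is longer than $K$, then $E(\theta)\ge1/(K+1)$. We therefore bound the run lengths, and then construct trains with long runs.

\subsection*{Expansion around the optimum}

By (\ref{coords}), $(a,b)\in(0,\infty)^2$ are smooth coordinates for the states $(p,d)\in(U,1)\times(0,1)$. In these coordinates $p=1/\psi(a)$ and $D=(1+\chi(b))/R(a,b)$, so
\[
H=-\tf\ln\psi(a)-\tr\ln(1+\chi(b))+\tr\ln R(a,b).
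\]
Equation (\ref{budget}) has a converse. Suppose that two states satisfy
\begin{equation}
H'=H-(b'-a')\qquad\text{and}\qquad T:=a'-\tf\ln(p'/p)>0 .
\label{converse}
\end{equation}
Then also $T=b'-\tr\ln(D'/D)$. By (\ref{coords}), $p'=U+qpe^{-T/\tf}$ and $d'=De^{-T/\tr}$. So the interval $T$ takes the first state to the second.

Direct differentiation and (\ref{m}) give
\[
\psi''(T_*)=-m^2U/r,\qquad \chi''(T_*)=m^2(1-s^2)/s .
\]
Now differentiate $\psi(a)+\chi(F_{\theta_*}(a))=1/\theta_*$ twice at $T_*$, where $F_{\theta_*}'=1$. This gives $m^2Q=mF_{\theta_*}''(T_*)$, so $Q>0$ by Lemma~\ref{l2}.

Put $\xi=a-T_*$, $\gamma=b-a$ and $\eta=H-H(T_*,T_*)$. Then
\begin{align}
R-1/\theta_*&=-m\gamma+\tfrac12m^2Q\,\xi^2+O(|\gamma\xi|+\gamma^2+|\xi|^3),\label{expR}\\
\eta&=\Lambda\xi+O(|\gamma|+\xi^2).\label{expH}
\end{align}
For (\ref{expH}) we used that $R$ is stationary along the diagonal at $T_*$. The derivative of $H$ in that direction is therefore
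\[
-\frac{\tf m}{\psi(T_*)}+\frac{\tr m}{1+\chi(T_*)}=-\frac r{1-r}+\frac s{1-s}=\Lambda .
\]

Along a run of hits at a threshold $\theta>\theta_*$, we have $\gamma_n>0$ and $\eta_{n-1}=\eta_n+\gamma_n$. The segments $I_n=[\eta_n,\eta_n+\gamma_n]$ thus have disjoint interiors. They lie in $[-L,L]$ and have total length at most $L$. For any $\gamma_0>0$, at most $L/\gamma_0$ hits of the run have $\gamma_n>\gamma_0$.

Every hit also satisfies $\gamma\ge F_{\theta_*}(a)-a$. The right side is nonnegative and strictly convex, and it vanishes only at $T_*$. Hence the hits with $\gamma\le\gamma_0$ approach $(T_*,T_*)$ as $\gamma_0\to0$, uniformly in $\theta>\theta_*$.

\subsection*{Unbalanced synapses}

Let $\Lambda\ne0$, and define
\[
g(\eta)=\frac\varepsilon m+\frac{mQ}{2\Lambda^2}\eta^2,\qquad
K_\varepsilon=\int_{-\infty}^\infty\frac{d\eta}{g(\eta)}=\pi|\Lambda|\sqrt{\frac2{Q\varepsilon}} .
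\]
By (\ref{expH}) and the inverse function theorem, $(\eta,\gamma)$ are coordinates near the optimum, with $\xi=\eta/\Lambda+O(|\gamma|+\eta^2)$. Equation (\ref{expR}) becomes
\begin{equation}
R-1/\theta=m\,[g(\eta)-\gamma]+O\bigl(|\gamma\eta|+\gamma^2+|\eta|\,g(\eta)\bigr),
\label{channel}
\end{equation}
uniformly in $\varepsilon$. Fix a small number $\zeta>0$.

\emph{Lower bound on the error.} By (\ref{channel}) we can choose $\gamma_0\le\zeta$, independent of $\varepsilon$, such that every hit with $\gamma\le\gamma_0$ has $|\eta|\le\zeta$ and $\gamma\ge(1-\zeta)g(\eta)$. For such a hit, $I_n$ contains the segment $[\eta_n,\eta_n+(1-\zeta)g(\eta_n)]$. On this segment $|g'|\le C\zeta$, so $g\le(1+C\zeta)g(\eta_n)$. Therefore
\[
\int_{I_n}\frac{d\eta}{g(\eta)}\ge\frac{1-\zeta}{1+C\zeta}.
\]
Summing over the run shows that its length is at most
\[
\frac{1+C\zeta}{1-\zeta}K_\varepsilon+\frac L{\gamma_0}.
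\]
Letting $\varepsilon\to0$ and then $\zeta\to0$, we obtain $\liminf K_\varepsilon E(\theta)\ge1$.

\emph{Upper bound on the error.} By (\ref{channel}), for a sufficiently small fixed $h\in(0,\zeta]$ and all small $\varepsilon$, every state with $|\eta|\le h$ and $\gamma=(1+\zeta)g(\eta)$ has $R<1/\theta$. Define
\[
z_0=-h,\qquad z_{j+1}=z_j+(1+\zeta)g(z_j),
\]
and let $K$ be the first index with $z_K\ge h$. For small $h$ and $\varepsilon$ we have $z_K\le2h$. In the coordinates $(\eta,\gamma)$, consider the states
\[
S_j=(z_j,\ z_{j+1}-z_j)\quad(0\le j<K),\qquad S_K=(z_K,\ z_0-z_K).
\]
Each step of the cycle $S_K\to S_{K-1}\to\cdots\to S_0\to S_K$ satisfies the first condition in (\ref{converse}). All the states are within $O(h)$ of the optimum, so the corresponding intervals are $T_*+O(h)$ and are positive.

Repeat these intervals indefinitely. By (\ref{forget}), the solution that starts from rest converges to the cycle. The amplitudes at $S_0,\dots,S_{K-1}$ are strictly larger than $\theta$, so this train has $\Err\le1/(K+1)$.

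On $[z_j,z_{j+1}]$ we have $g\ge(1-C\zeta)g(z_j)$. Hence
\[
K\,\frac{1+\zeta}{1-C\zeta}\ge\int_{-h}^{h}\frac{d\eta}{g(\eta)}\ge K_\varepsilon-\frac Ch .
\]
Letting $\varepsilon\to0$ and then $\zeta\to0$ gives $\limsup K_\varepsilon E(\theta)\le1$. This proves (\ref{law}).

\subsection*{Balanced synapses}

\emph{Lower bound on the error.} Let $\Lambda=0$, and fix a small $\gamma_0$. By (\ref{expR}), a hit with $\gamma\le\gamma_0$ has $\gamma\ge c(\varepsilon+\xi^2)$. Equation (\ref{expH}) then gives $|\eta|\le C\gamma$. Thus $\gamma\ge c_1(\varepsilon+|\eta|)$ for a constant $c_1\in(0,1]$.

On the initial part of $I_n$ of length $c_1(\varepsilon+|\eta_n|)$, we have $\varepsilon+|\eta|\le2(\varepsilon+|\eta_n|)$. Each such hit therefore contributes at least $c_1/2$ to
\[
\int_{-L}^L\frac{d\eta}{\varepsilon+|\eta|}=2\ln(1+L/\varepsilon).
\]
For small $\varepsilon$, every run has length at most $C\ln(1/\varepsilon)$.

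\emph{Upper bound on the error.} By (\ref{curve}), $\kappa<1$, so we can fix $\bar p$ with $\max\{p_*,p_*^{1-\kappa}\}<\bar p<1$. From any state, a burst with a fixed large number $j$ of events and fixed short intervals ends with $p\ge\bar p$. After this burst, wait for the time $T=T_*+\tf\ln(p/p_*)$. By (\ref{model}), the next event has release fraction exactly $p_*$, and its depletion satisfies
\[
d\le e^{-T/\tr}\le s\,(p_*/\bar p)^{1/\kappa}<s\,p_*\le s\,(d_*+\theta_*)=d_* .
\]
So $d_*-d\ge c$, whatever the state before the burst.

Now continue with period $T_*$. The release fraction stays at $p_*$, and $d_*-d$ is multiplied at each step by $\rho=s(1-p_*)\in(0,1)$. After $k$ steps, $A-\theta_*=p_*(d_*-d)\ge c\rho^k$. Since $\theta-\theta_*=\theta\theta_*\varepsilon\le\varepsilon$, we obtain at least $c\ln(1/\varepsilon)$ consecutive hits. We then repeat the burst. Each repetition has at most $j$ failures, so $E(\theta)\le C/\ln(1/\varepsilon)$. This completes the proof of Theorem~\ref{t2}.

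\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Jenkinson, O. (2019). Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam. Systems}, 39:2593--2618.
\item Markram, H., Wang, Y., and Tsodyks, M. (1998). Differential signaling via the same axon of neocortical pyramidal neurons. \emph{Proc. Natl. Acad. Sci. USA}, 95:5323--5328.
\item Mayr, C., Partzsch, J., and Sch\"uffny, R. (2009). Transient responses of activity-dependent synapses to modulated pulse trains. \emph{Neurocomputing}, 73:99--105. See also arXiv:1409.2071.
\item Mej\'{\i}as, J.~F. and Torres, J.~J. (2006). The role of synaptic facilitation in coincidence spike detection. arXiv:q-bio/0605006.
\item Natschl\"ager, T. and Maass, W. (2001). Computing the optimally fitted spike train for a synapse. \emph{Neural Comput.}, 13:2477--2494.
\item Pantic, L., Torres, J.~J., and Kappen, H.~J. (2003). Coincidence detection with dynamic synapses. \emph{Network: Comput. Neural Syst.}, 14:17--33.
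\item Pomeau, Y. and Manneville, P. (1980). Intermittent transition to turbulence in dissipative dynamical systems. \emph{Commun. Math. Phys.}, 74:189--197.
\item Tsodyks, M. and Markram, H. (1997). The neural code between neocortical pyramidal neurons depends on neurotransmitter release probability. \emph{Proc. Natl. Acad. Sci. USA}, 94:719--723.
\item Tsodyks, M., Pawelzik, K., and Markram, H. (1998). Neural networks with dynamic synapses. \emph{Neural Comput.}, 10:821--835.
\item Wang, J., Costello, W., and Rubin, J.~E. (2011). Tailoring inputs to achieve maximal neuronal firing. \emph{J. Math. Neurosci.}, 1:3.
\end{list}

\end{document}
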